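# Bounding the advantage of any agent over D* Lite with optimal tie breaking among sparse random obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract** Koenig and Sun observed that the real-time heuristic search method LSS-LRTA* can follow shorter trajectories than D* Lite on grids with random obstacles, and left the cause open. In this article, we determine how far such an advantage can go when obstacles are sparse. We study four-neighbor grids whose cells are blocked independently with a sufficiently small probability $p$, agents that observe only adjacent cells, and distant goals in a fixed direction that is not parallel to an axis. We prove that no agent saves more than $\exp(-c/\sqrt p)$ expected moves per unit distance over D* Lite with the best tie breaking, where $c>0$ depends only on the direction. Thus, the freespace assumption is optimal to all orders in $p$. We construct an agent that does save $p^{22/\sqrt p}$, so the exponent is tight up to a factor of order $\log(1/p)$. We also prove that LSS-LRTA* with Manhattan distances and any fixed lookahead is strictly worse than D* Lite with the best tie breaking once $p$ is small enough, no matter how LSS-LRTA* breaks ties.

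**Keywords** Freespace assumption · Real-time search · Incremental search · Tie breaking · Random obstacles

## 1 Introduction

Consider a game character that has to cross a field of scattered obstacles without a map. It can pretend that all unseen cells are unblocked and always follow a shortest path under this assumption, as D* Lite [5] does. It can also plan only a few moves ahead, as LSS-LRTA* [6] does.

One would expect complete paths to yield the shorter trajectories. Koenig and Sun measured the opposite on grids with random obstacles: D* Lite needed 308.98 moves on average, while LSS-LRTA* with lookahead 49 needed 297.27 [6, Table 6]. They reported that they had no explanation. There are two candidates. The freespace assumption ignores the risk that unseen cells are blocked, so it might pay to leave the shortest presumed unblocked paths. Alternatively, it might only matter which of the many such paths the agent follows.

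We separate these explanations for sufficiently small obstacle densities $p$, agents that observe only adjacent cells, and distant goals in a fixed direction off the axes. The best agent then makes $\Theta(p^2)$ extra moves per unit distance, while D* Lite with poor tie breaking makes $\Omega(p)$ (Theorem 1). Our main result is that the gap between the best agent and D* Lite with the best tie breaking satisfies

$$p^{22/\sqrt p}\;\le\;\text{gap}\;\le\;\exp(-c/\sqrt p)$$

(Theorems 2 and 3). The gap is positive but smaller than every power of $p$ as $p\to0$. LSS-LRTA* with Manhattan distances and a fixed lookahead does not realize even this advantage (Theorem 4).

We never compute an optimal agent. Instead, we show that D* Lite can imitate any agent through its tie breaking, and that it gains on average when the imitation fails. Our results are asymptotic. They do not cover the density 0.25 used in [6], and we make no claim about the search time of the tie-breaking rules.

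## 2 Our navigation tasks

### 2.1 Grids with random obstacles

The cells are the points of $\mathbb Z^2$. The *level* of cell $s=(x,y)$ is $\mathrm{lev}(s)=x+y$. Moves to the north and east are *forward*, and moves to the south and west are *backward*. We write $|\cdot|$ for the Manhattan norm.

We fix positive integers $a$ and $b$ and let $\eta=\min(a,b)/(a+b)$. The start cell is $(0,0)$. The goal cell is $z=(na,nb)$, and its level is $L=n(a+b)$. Each cell on levels $1,\dots,L-1$ is blocked independently with probability $p$. All other cells are unblocked, so a path to the goal exists almost surely without any conditioning.

In each *round*, an agent observes its four neighbors and then moves to an unblocked one. It *discovers* a blocked cell when it first observes it. Agents may know $p$, use random bits and perform unlimited computation. The *detour* of a trajectory is its length minus its gain in level (= twice its number of backward moves). The *detour rate* of an agent is its expected detour divided by $L$. Let $\mathrm{Opt}(n)$ be the infimum of the detour rates of all agents.

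All theorems assume that $0<p\le p_0$ and that $n$ is sufficiently large given the other parameters. The constants $p_0$ and $c$, and those hidden in asymptotic notation, depend only on $a$ and $b$.

These tasks are stochastic Canadian traveler problems [9]. Angel et al. [1] showed that linearly many local probes suffice to find a path in a supercritical random grid, which determines the cost up to a constant factor. Bergé et al. [3] studied competitive ratios on grids with adversarial blockages. We compare the leading constants of expected trajectory lengths.

### 2.2 Following complete paths

The *presumed graph* is the grid without the edges incident to discovered cells. A *freespace agent* is an agent whose every move begins a shortest path to $z$ in the current presumed graph. We regard any rule for choosing among these moves as a tie-breaking rule for D* Lite. Let $\mathrm{Free}(n)$ be the infimum of the detour rates of all freespace agents.

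The closest earlier analyses of freespace agents concern the worst case [7,8]. In particular, these agents need $O(V\log V)$ moves on grids with $V$ cells [8]. On general graphs with random blockages, optimistic planning can be far from optimal [4].

### 2.3 Following prefixes of paths

Let $\mathrm{LSS}_k(n)$ be the infimum, over all tie-breaking rules, of the detour rate of LSS-LRTA* with lookahead $k$ and the Manhattan distances as initial h-values. We use only the following properties of LSS-LRTA*:

- Its h-values never decrease and remain consistent on the presumed graph [6, Theorems 1 and 2].
- It holds that $h(s)=1+h(s')$ whenever the agent moves from $s$ to $s'$ [6, Lemma 1].
- A search changes h-values only within distance $k$ of the agent.

Sturtevant and Bulitko [10] proved lower bounds on state revisits for LRTA* and noted that their analysis does not extend to more complex real-time methods. Our lower bound for LSS-LRTA* is of a different kind, since it compares two methods on random terrain.

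## 3 Analysis of freespace agents

### 3.1 Climbers

Far fr om the row and column of the goal, a freespace agent simply tries to gain levels. *Stage* $j$ of a trajectory starts at its first arrival on level $j$ and ends at its first arrival on level $j+1$. No cell above level $j$ has been observed when stage $j$ starts.

During stage $j$, let $d$ be the distance from the agent to level $j+1$ in the presumed graph. A *climber* is an agent whose every move decreases $d$. Climbers have no goal cell. They operate on grids where all cells on positive levels are blocked independently with probability $p$, and they stop on a prescribed level.

An *escape path* is an infinite path in the presumed graph with finitely many backward moves. Let $v(s)$ be the smallest number of backward moves on an escape path from $s$.

**Lemma 1** *During stage $j$, the distance in the presumed graph from a cell $s$ with $\mathrm{lev}(s)\le j+1$ to level $j+1$ is $j+1-\mathrm{lev}(s)+2v(s)$. If $s$ and all observed cells lie strictly south and strictly west of $z$, then the distance from $s$ to $z$ is $L-\mathrm{lev}(s)+2v(s)$.*

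Thus, climbers and freespace agents are allowed the same moves as long as all observed cells lie strictly south and strictly west of the goal.

*Proof* Every escape path from $s$ meets level $j+1$. Every path to that level extends to an escape path by forward moves, since all higher cells are unobserved. This proves the first claim.

Under the second assumption, every path to $z$ likewise extends by forward moves. Conversely, every escape path meets the row or column of $z$. It can be continued from the first such cell to $z$ by forward moves through unobserved cells. □

A *rise* is an increase, caused by an observation, of $d$ (for a climber) or of the distance to $z$ (for a freespace agent). Suppose that a climber is in stage $j$ and has made $t$ moves and incurred total rise $I$ since the start of stage $\ell\le j$. Then

$$t+d=j+1-\ell+I. \tag{1}$$

Similarly, the number of moves of a freespace agent plus its distance to $z$ always equals $L$ plus its total rise. For both kinds of agents, the number of moves so far is therefore at most the current level plus the total rise.

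### 3.2 Cost of discoveries

A *cluster* is a maximal set of blocked cells that is connected under eight-neighbor adjacency. At most $64^i$ connected sets of $i$ cells contain a given cell, as one sees by walking around a spanning tree. Thus, a given cell lies in a cluster of size at least $i$ with probability at most $(64p)^i$, and all clusters are finite almost surely. Let $\varphi(i)=16\,i\log_2(4i)$.

**Lemma 2** *One can assign a nonnegative charge to each discovered cell so that the rise in each round is at most the sum of the charges of the cells discovered in it, and the charges in each cluster $K$ sum to at most $\varphi(|K|)$.*

Lemma 2 is a cluster-by-cluster version of the planar bound of Mudgal et al. [8].

*Proof* Draw the presumed graph in the plane and delete edges one at a time. Each face consists of unit squares that are connected across deleted edges. The agent and the goal always lie in infinite components. By Lemma 1, the rise of a climber equals the increase of its distance to a sufficiently remote cell. Thus, it suffices to consider distances between cells that remain in infinite components.

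Suppose that the deleted edge has the same face on both sides. Then it is the only edge that leaves some finite set of cells, and its deletion changes none of these distances.

Otherwise, let $F$ be the smaller of its two faces, with $|F|$ squares. At most $4|F|$ edges have exactly one side in $F$, and every cell is incident to an even number of them. Thus, the edge lies on a cycle of length at most $4|F|$, and its deletion increases distances by at most $4|F|$. We charge this amount to the discovered cell.

At most $4|K|$ squares have a corner in $K$, and no square has corners in two clusters. Whenever a square lies in the smaller face, the size of its face at least doubles. This happens at most $\log_2(4|K|)$ times per square, which gives the bound. □

We now choose an integer $r\ge100$ such that $\rho=\lceil\varphi(r)\rceil+1$ satisfies

$$p\rho^2\le\eta/200, \tag{2}$$

and we define

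$$\varepsilon=(100\,p\rho^2/r)^{r/25},\qquad \kappa=16\,p\rho/\eta .$$

We use two choices of $r$. If $r=100$, then $\rho$ is constant and $\varepsilon=O(p^4)$. If $r$ is the largest value that satisfies Eq. 2, then $r\log r=\Theta(\rho)=\Theta(p^{-1/2})$ and $\varepsilon\le r^{-r/25}$, so $\rho^3\varepsilon\le\exp(-\Omega(p^{-1/2}))$.

A cluster and its cells are *heavy* if it has more than $r$ cells and *light* otherwise. Each light cell has charge at most $\rho-1$. Let $H$ be the sum of $\varphi(|K|)$ over the heavy clusters that contain a discovered cell. It bounds both the number and the total charge of the discovered heavy cells. A stage is *long* if it has more than $\rho$ rounds. Let $\Lambda$ be the total number of rounds in long stages.

**Lemma 3** *Consider a freespace agent, or a climber that stops on level $L$, and let $T$ be its number of moves.*

*(a) Suppose that $X$ rounds are marked, where the decision to mark a round depends only on earlier observations and random bits. Then the light cells discovered in marked rounds have expected total charge at most $4p\rho\,E[X]$.*

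*(b) The expected number of moves until the agent first reaches level $j\le L$ is at most $2j$. Furthermore, $E[T]\le2L$ and $E[H]\le8\varepsilon L$.*

*(c) For a climber, $E[\Lambda]=O(\rho^3\varepsilon L)$.*

*Proof* (a) Each round observes at most four new cells. Given the past, each of them is blocked with probability at most $p$.

(b) For the analysis, expose every observed cell. Whenever a cell is discovered, also expose its whole cluster and all eight-neighbors of that cluster. The unexposed cells remain independent, and the cluster of an unexposed cell contains only unexposed cells. Thus, observing a cell increases $H$ in expectation by at most

$$\sum_{i>r}\varphi(i)(64p)^i\le\sum_{i>r}(128p)^i\le(128p)^r\le\varepsilon .$$

Hence the expected value of $H$ at a stopping time $\tau$ is at most $4\varepsilon E[\tau]$. Let $\tau$ be the minimum of a constant $t$ and the time at which level $j$ is first reached. Then

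$$E[\tau]\le j+(4p\rho+4\varepsilon)E[\tau]\le j+E[\tau]/2 .$$

Letting $t\to\infty$ proves the first claim. The same argument bounds $E[T]$ and thus $E[H]$.

(c) Partition the grid into boxes of $\rho\times\rho$ cells. A box is *dense* if it has more than $r/25$ blocked cells. By the inequality $\binom Nx\le(eN/x)^x$, this has probability at most $(25e\,p\rho^2/r)^{r/25}\le\varepsilon$. The boxes *near* a cell are the $5\times5$ boxes centered at its own box.

Suppose that no box near the first cell of a stage is dense. Then at most $r<\rho$ blocked cells lie within distance $2\rho$ of that cell. The cells observed in the first $\rho$ rounds lie within distance $\rho$. Their clusters therefore lie within distance $2\rho$ and have at most $r$ cells in total. Since $\varphi(i)/i$ is increasing, the total rise in these rounds is at most $\varphi(r)\le\rho-1$. By Eq. 1, the stage is not long.

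Now expose each box when it is first near the agent. None of its cells has been observed before. Each round exposes at most 25 boxes, so at most $25\varepsilon E[T]$ dense boxes are exposed in expectation. Each box is near the first cells of at most $10\rho$ stages. Thus, the expected number of long stages is at most $500\rho\varepsilon L$.

The length of a stage is one plus its total rise. The light cells discovered in its first $\rho$ rounds contribute at most $4\rho^2-1$. We mark all of its later rounds. Parts (a) and (b) then give

$$E[\Lambda]\le4\rho^2\cdot500\rho\varepsilon L+4p\rho\,E[\Lambda]+8\varepsilon L .$$

The claim follows since $E[\Lambda]$ is finite and $4p\rho\le1/2$. □

### 3.3 Reaching the goal

A climber may miss the goal. The next lemma shows that correcting its course costs only $\kappa$ per unit of error.

**Lemma 4** *Suppose that a climber stops on a level $L'\in[L,2L]$, has expected detour $D$, and stays within a random Manhattan distance $Y$ of the line through the start cell and $z$. Then some freespace agent has expected detour at most $D+\kappa E[Y]+O(\rho^3\varepsilon L+1)$.*

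*Proof* Run both agents with the same random bits on grids that agree below level $L$. The freespace agent follows the climber until the first time $\sigma$ at which it arrives at a cell $s$ in column $na-1$ or row $nb-1$. Lemma 1 allows this. From then on, it breaks ties arbitrarily.

Let $j$ and $d$ refer to time $\sigma$, before the observation at $s$. Let $I$ be the total rise of the freespace agent from then on. By Lemma 1, it makes

$$T=\sigma+d+(L-j-1)+I$$

moves. The climber makes at least $\sigma+d+(L'-j-1)$ moves. Thus, the expected detour of the freespace agent is at most $D+E[I]$.

We have $d\le\rho+\Lambda$, where $\Lambda$ refers to the climber, and $L-j-1\le|z-s|$. Cell $s$ is within distance $Y$ of some point $\lambda z$, and one of its coordinates differs by one from that of $z$. Hence $|1-\lambda|\eta L\le Y+1$ and $|z-s|\le2(Y+1)/\eta$.

Lemma 3 gives $E[I]\le4p\rho\,E[T-\sigma]+8\varepsilon L$. Substituting for $T-\sigma$ and rearranging yields

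$$E[I]\le8p\rho\,\bigl(\rho+E[\Lambda]+2(E[Y]+1)/\eta\bigr)+16\varepsilon L .$$

The claim follows from Eq. 2 and Lemma 3(c). □

**Theorem 1** *Both $\mathrm{Opt}(n)$ and $\mathrm{Free}(n)$ are $\Theta(p^2)$. Every freespace agent that moves east whenever it is allowed to has detour rate at least $\eta p/2$.*

Theorem 1 states that tie breaking changes the order of the detour. The underlying idea, namely to keep two forward moves available, is known from routing in meshes [2].

*Proof* At the start of each stage $j\le L-2$, both forward neighbors are blocked with probability $p^2$, which forces a backward move. Thus, $\mathrm{Opt}(n)\ge2p^2(L-1)/L$.

For the upper bound, let $r=100$. Consider the periodic sequence of $a$ east moves followed by $b$ north moves. A climber begins stage $j$ with move $j+1$ of this sequence if it can, and otherwise breaks ties arbitrarily. A stage has more than one round only if both forward neighbors are blocked, so $D\le\rho p^2L+E[\Lambda]$. A stage deviates from the sequence with probability $p$, so $E[Y]\le a+b+(\rho+1)pL+E[\Lambda]$. Lemma 4 gives $\mathrm{Free}(n)=O(p^2)$.

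Finally, consider an agent that prefers east, and let $D$ be its expected detour. Suppose that $N_1$ of the stages $0,\dots,L-2$ start strictly south and strictly west of $z$, and that $N_2$ do not.

A stage of the first kind begins with an east move with probability $1-p$. The number of east moves is $na$ plus the number of west moves. Thus, $(1-p)E[N_1]\le(1-\eta)L+D/2$.

With probability at least $p$, a stage of the second kind must begin with a backward move, an east move from a column $x\ge na$, or a north move from a row $y\ge nb$. Each move of the last two types is undone by its own backward move. Thus, $pE[N_2]\le D$.

Since $N_1+N_2=L-1$, we obtain $D(1+1/p)\ge L(\eta-p)/(1-p)-1$, which proves the claim. □

## 4 Comparison of freespace agents and other agents

From now on, $r$ is the largest value that satisfies Eq. 2.

### 4.1 Imitating an arbitrary agent

Let $A$ be any agent for a smaller task with goal $z_0=(n_0a,n_0b)$ on level $L_0$, and let its expected detour $D_A$ be finite. We construct a climber that simulates $N=\lceil L/(L_0-1)\rceil$ copies of $A$, one after the other. Each copy has its own virtual grid. It is discarded when it first arrives on its own level $L_0-1$, and the next copy then starts at Step 1 of Fig. 1.

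> 1. *Align.* The climber and the copy are both at the start of a stage. Translate the virtual grid so that they occupy the same cell, and let $\ell$ be the level of that cell.
> 2. *Observe.* Both observe their neighbors. A cell that is new to the copy receives the status of the real cell if it lies above level $\ell$. Otherwise, its status is sampled privately from the distribution of the smaller task.
> 3. *Imitate.* If the next move of the copy ends above level $\ell$ and is allowed for the climber, then both make it. Go to Step 2.
> 4. *Break.* Otherwise, run the copy to the end of its stage, beginning with that move and sampling all new cells privately. The climber finishes its own stage with arbitrary allowed moves. Go to Step 1.

**Fig. 1** Overview of the imitation

At an alignment, neither of the two has observed anything above level $\ell$. Until the next break, they observe the same cells above that level at the same times. Thus, the status of each cell that is new to the copy is independent of the past, and each copy is distributed like a run of $A$. The climber uses only its own observations and random bits. Let $M$ be the total number of breaks.

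**Lemma 5** *For fixed $A$ and $n\to\infty$,*

$$\mathrm{Free}(n)\le\frac{D_A+2}{L_0-1}-\frac{E[M]}{L}+O(\rho^3\varepsilon)+o(1).$$

Lemma 5 states that breaks are profitable on average. Most of them occur because the copy wastes at least two moves.

*Proof* Let copy $i$ make $T_i$ moves and end at cell $y_i$ in its own coordinates. It would need at least $|y_i-z_0|$ further moves to reach its goal. Hence

$$E[T_i-(L_0-1)]+E|y_i-z_0|\le D_A+1 .$$

For each break, let $\alpha$ and $\beta$ be the numbers of moves that the copy and the climber make in Step 4. The climber makes $\sum_iT_i-\sum(\alpha-\beta)$ moves in total, where sums without an index range over the breaks. It stays within distance

$$Y=\sum_i|y_i-z_0|+\sum(\alpha+\beta)+\max_iT_i$$

of the line through the start cell and $z$. The $T_i$ are identically distributed with finite mean, so $E[\max_iT_i]=o(N)$. Since $\kappa\le1$, Lemma 4 gives

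$$L\cdot\mathrm{Free}(n)\le N(D_A+1)-E[G]+O(\rho^3\varepsilon L)+o(L), \tag{3}$$

where $G=\sum\bigl((1-\kappa)\alpha-(1+\kappa)\beta\bigr)$.

Consider a break in stage $j$ of the climber, and let $d$ be its distance to level $j+1$ when the break begins. The numbers $\alpha$ and $d$ have the same parity. We call the break *paid* if $\alpha\ge d+2$ and *unpaid* if $\alpha\le d$. Let $U$ be the number of unpaid breaks.

We first show that unpaid breaks are rare. Suppose that all $\alpha$ moves of the copy in an unpaid break ended above level $\ell$. Both have the same knowledge of these levels when the break begins. The moves would thus form a path of length at most $d$ to level $j+1$ in the presumed graph of the climber. Step 3 would have accepted the first of them, which is a contradiction.

Therefore, some move of the copy ends on or below level $\ell$, and $d\ge\alpha\ge j+2-\ell$. If $t$ moves were made between the alignment and the break, then Eq. 1 shows that the $t+1$ observations since the alignment caused a total rise of at least $t+1$. Either one of them discovered a heavy cell, or they discovered at least $x=\lceil(t+1)/\rho\rceil$ cells.

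In the second case, the first $\rho x$ rounds after the alignment discover at least $x$ cells for some $x\ge1$. Given the past, this has probability at most

$$\sum_{x\ge1}\binom{4\rho x}{x}p^x\le\sum_{x\ge1}(11p\rho)^x\le22p\rho .$$

There are at most $M+N$ alignments, and each is followed by at most one break before the next alignment. Thus,

$$E[U]\le22p\rho\,(E[M]+N)+E[H]. \tag{4}$$

We now bound $G$. For each break, $\beta=d+I$, where $I$ is the total rise in the later rounds of that break. A paid break contributes at least $2(1-\kappa)-I-2\kappa\beta$ to $G$. An unpaid break contributes at least $-2\beta$.

Different breaks lie in different stages. Hence $\sum\beta\le\rho M+\Lambda$, and the sum of $\beta$ over the unpaid breaks is at most $\rho U+\Lambda$. Lemma 3(a) gives $E[\sum I]\le4p\rho\,E[\rho M+\Lambda]+E[H]$. Together,

$$E[G]\ge(2-2\kappa-2\kappa\rho-4p\rho^2)\,E[M]-(2\rho+2)\,E[U]-O(E[\Lambda]+E[H]).$$

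By Eq. 2, the first coefficient is at least $3/2$, and $22p\rho(2\rho+2)\le1/2$. Equation 4 and Lemma 3 thus give $E[G]\ge E[M]-N-O(\rho^3\varepsilon L)$. Substituting into Eq. 3 proves the lemma. □

We fix $c>0$ so that the term $O(\rho^3\varepsilon)$ in Lemma 5 is at most $\frac12\exp(-c/\sqrt p)$.

**Theorem 2** *It holds that $\mathrm{Opt}(n)\ge\mathrm{Free}(n)-\exp(-c/\sqrt p)$.*

Theorem 2 is a lower bound for all agents, including those that know $p$ and compute optimal conditional plans.

*Proof* Lemma 5 gives $\limsup_n\mathrm{Free}(n)\le(D_A+2)/(L_0-1)+\frac12\exp(-c/\sqrt p)$ for all $n_0$ and $A$. Take the infimum over $A$, and let $n_0\to\infty$ along a sequence that attains $\liminf_n\mathrm{Opt}(n)$. Then

$$\limsup_n\mathrm{Free}(n)\le\liminf_n\mathrm{Opt}(n)+\tfrac12\exp(-c/\sqrt p),$$

which implies the claim for all sufficiently large $n$. □

### 4.2 Improving on the freespace assumption

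The error term in Theorem 2 cannot be removed, because of rare configurations that we call *traps*. We describe a trap of width $w\ge6$ and height $m\ge4$ in its own coordinates.

Its *corridor* starts at the *entrance* $(0,-1)$ and runs north to $(0,m)$, east to $(w,m)$, south to $(w,0)$ and west to $(2,0)$. Its *front door* is $(2,1)$. An *open* trap also has a *back door* $(w-2,m-1)$, while a *closed* trap does not. The corridor and the doors are unblocked. All other neighbors of corridor cells are blocked, except that cells on or below the level of the entrance are left unspecified. The *room* $\{2,\dots,w-2\}\times\{2,\dots,m-2\}$ is also unspecified. Figure 2 shows an example.

```
  # # # # # # # # # #
# . . . . . . . . . . #
# . # # # # # # B # . #
# . # ? ? ? ? ? ? # . #
# . # F # # # # # # . #
  . # . . . . . . . . #
  E # # # # # # # # #
```

**Fig. 2** Open trap with $w=9$ and $m=4$ [E = entrance; dot = corridor; F = front door; B = back door; ? = room; # = blocked cell]

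Apart from its entrance, a trap specifies at most $7(w+m)$ cells. They all lie on the $w+m+2$ levels above the entrance. Suppose that an agent starts a stage and that these levels are random. Then, given the past, its later observations agree with a trap of either given kind entered at its current cell with probability at least $p^{7(w+m)}$.

**Lemma 6** *Suppose that a climber starts a stage at the entrance of a trap and that its later observations agree with the trap. Then it follows the corridor to $(2,0)$ without observing the room. If the trap is closed, it next moves back to $(3,0)$.*

*Proof* By Lemma 1, each move begins an escape path with the fewest backward moves. Before the climber reaches $(w,m)$, the next corridor cell is its only unblocked forward neighbor and begins an escape path without backward moves.

At $(w,y)$ with $y\ge1$, moving south once and then east forever is an escape path with one backward move. At $(x,0)$ with $x\ge3$, moving west once, south twice and then east forever is an escape path with three backward moves.

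In both situations, a simple escape path that starts by turning around has at least four backward moves. It moves west twice from $(w,m)$ to $(w-2,m)$, and then either west twice more or south twice through the back door. Thus, the climber reaches $(2,0)$.

No room cell is adjacent to the corridor, but all cells that border the room have now been observed. If the trap is closed, then the front door is known to lead to a dead end. □

**Theorem 3** *It holds that $\mathrm{Opt}(n)\le\mathrm{Free}(n)-p^{22/\sqrt p}$.*

The construction explains the square root in Theorem 2. An unseen passage of length $w$ is blocked with probability about $pw$, and turning around in it costs about $w$ moves. This risk outweighs a constant saving once $w$ is of order $1/\sqrt p$.

*Proof* Let $B$ be any freespace agent, and let $m=4$ and $w=\lceil3/\sqrt p\rceil+3$. Consider the stages $j\le\eta L/8$ for which $j$ is a multiple of $w+7$. Such a stage is an *opportunity* if $B$ starts it after at most $4j$ moves and at the entrance of an open trap. By Lemma 3(b) and Markov's inequality, the expected number of opportunities is at least

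$$\frac{\eta L}{16(w+7)}\,p^{7(w+4)} .$$

At an opportunity, both coordinates of every cell visited so far are at most $\eta L/2$. By Lemmas 1 and 6, agent $B$ follows the corridor to $(2,0)$. The room is a single row of $w-3$ unobserved cells, and all paths to the goal pass through $(w-2,4)$. The route to that cell through the room has length $w$, while the route back along the corridor has length $w+4$. Thus, $B$ tries the room. We distinguish two cases.

Case 1: The first blocked room cell is the $i$th one from the west. Then $B$ is back at $(2,0)$ after $2i$ moves.

Case 2: No room cell is blocked. Then $B$ reaches $(w-2,4)$ after $w$ moves.

In both cases, $B$ never visits the doors or the room again, since they lie in finite parts of the presumed graph that are attached to the rest at a single cell.

We construct an agent $A$ that simulates and follows $B$, except that it samples the room privately at each opportunity. In Case 1, it skips the excursion. In Case 2, it walks to $(w-2,4)$ along the corridor. The simulated observations have the correct distribution, and all other simulated moves are possible on the real grid. The expected saving per opportunity is at least

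$$\sum_{i=1}^{w-3}2i\,p(1-p)^{i-1}-4\;\ge\;p(w-3)^2(1-pw)-4\;\ge\;4 .$$

Since $7(w+4)\le21/\sqrt p+56$, the detour rate of $A$ is smaller than that of $B$ by at least $p^{22/\sqrt p}$. □

### 4.3 LSS-LRTA*

**Theorem 4** *For every lookahead $k\ge1$, it holds that*

$$\mathrm{LSS}_k(n)\ge\mathrm{Free}(n)+p^{85k}-\exp(-c/\sqrt p).$$

*In particular, $\mathrm{LSS}_k(n)\ge\mathrm{Free}(n)+p^{85k}/2$ if $k\le c/(100\sqrt p\,\ln(1/p))$.*

For these lookaheads, whenever LSS-LRTA* has shorter expected trajectories than some implementation of D* Lite, a change of tie breaking in D* Lite reverses the comparison. The proof uses only the three properties from Sect. 2.3. It therefore also applies to local search spaces chosen with breadth-first search.

*Proof* Let $\mu=\liminf_n\mathrm{LSS}_k(n)$. If $\mu\ge\eta/4$, then the claim follows from Theorem 1. Otherwise, choose $n_0$ large and a version $A$ of LSS-LRTA* such that $D_A/L_0\le\eta/4$ is close to $\mu$. We apply Lemma 5 to $A$ and count breaks, using closed traps with $w=m=2k+4$.

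Suppose that a copy starts stage $j\le\eta L_0/4$ at a cell whose coordinates are both at most $\eta L_0/2$. Suppose also that its later observations agree with a closed trap entered at that cell. The whole trap lies southwest of $z_0$ since $L_0$ is large. We claim that a break occurs in one of the stages $j,\dots,j+w+m+1$ of the copy.

Assume not. Then the climber and the copy make the same moves and the same observations above the level of the entrance. By Lemma 6, both follow the corridor to $(2,0)$ and then move to $(3,0)$.

Let $h_0$ denote the initial h-values. The center $u=(k+2,k+2)$ of the room has distance greater than $k$ from the corridor and from all cells visited in earlier stages. Thus, $h(u)=h_0(u)$ throughout. The presumed graph contains a path of forward moves from $(2,0)$ through the front door to $u$. Since the h-values are consistent and never decrease, $h(2,0)=h_0(2,0)$ throughout.

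The move from $(3,0)$ to $(2,0)$ implies that $h(3,0)\ge h_0(2,0)+1$ from then on. The move back requires $h(3,0)=h_0(2,0)-1$. This contradiction proves the claim.

By Markov's inequality, a copy makes at most $\eta L_0/4$ backward moves with probability at least $1/2$. The condition on its coordinates at the start of stage $j$ therefore has probability at least $1/2$, and it depends only on the past. We sum over the multiples $j$ of $w+m+3=4k+11$, which yield distinct breaks, and obtain

$$E[M]\ge N\cdot\frac{\eta L_0}{8(4k+11)}\,p^{28k+56}\ge p^{85k}L,$$

where we use $NL_0\ge L$ and $p\le\eta/120$. Letting $n_0\to\infty$ and $D_A/L_0\to\mu$ in Lemma 5 gives

$$\limsup_n\mathrm{Free}(n)\le\mu-p^{85k}+\tfrac12\exp(-c/\sqrt p),$$

which proves the first claim. The second claim follows because $p^{85k}\ge\exp(-0.85c/\sqrt p)$ for the stated lookaheads. □

## 5 Conclusions

In this article, we bounded how much any agent can gain over D* Lite among sparse random obstacles. Table 1 summarizes the results. In this setting, tie breaking determines the order of the detour. Abandoning the freespace assumption helps, but only by $\exp(-p^{-1/2+o(1)})$ moves per unit distance as $p\to0$.

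**Table 1** Detour rates for sufficiently small $p$ and distant goals in a fixed direction off the axes

| Agent | Detour rate |
|---|---|
| Best agent | $\Theta(p^2)$ |
| D* Lite with the best tie breaking | Exceeds that of the best agent by between $p^{22/\sqrt p}$ and $\exp(-c/\sqrt p)$ |
| LSS-LRTA* with Manhattan distances, $k\le c/(100\sqrt p\ln(1/p))$ and any tie breaking | Exceeds that of D* Lite with the best tie breaking by at least $p^{85k}/2$ |
| D* Lite that prefers east | At least $\eta p/2$ |

Our proofs require very small densities, so they suggest but do not establish that tie breaking explains the experiments in [6]. It is future work to treat larger densities and goals on an axis, and to find tie-breaking rules that attain Theorem 2 with little search time.
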